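# Short Proofs for Decentralized Coupled Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit theory of Li et al. for decentralized representation learning leads, in three theorems, from a random walk on a geometric graph to the principal eigenspace of a covariance matrix. We give short proofs of all three under the original hypotheses. First, uniform convergence of the graph generator reduces to the sign of one sum. Second, averaging holds path by path, because the Lyapunov function decreases even before averaging. Third, principal eigenspace alignment follows from a single matrix, which propagates both the weights and their orthogonality defect, and which must decay because the weights are bounded. This last argument needs no Riccati formula, invariance principle or lower bound on singular values. It covers singular covariances and non-orthonormal initial weights, with sharp exponential rates.

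## 1 Introduction

Oja's subspace rule [10] learns principal components from local updates. Li et al. [8] study the rule when its input comes from an agent exploring a compact manifold. Their main result is a chain of three theorems. The generator of the agent's graph walk converges to that of a Langevin diffusion. Slow learning along this diffusion converges to an averaged flow. Finally, the averaged flow becomes orthonormal and selects the principal eigenspace. The proofs use a curvature expansion of the partition function, an Itô–Poisson corrector with stopping times, and LaSalle's principle.

The last theorem has a long history. Yan, Helmke and Moore [15] proved global convergence for positive definite covariances by solving a Riccati equation, and Chen, Hua and Yan [2] treated singular covariances and rates. Tsuzuki and Ohki [13] extend the Riccati approach to nonsymmetric matrices. The shortest argument we know is in Ohki [9, Remark 1], but it starts from orthonormal weights. From general weights, both [8] and [13] need a separate argument for orthonormalization. This raises a question: *can one estimate give orthonormality and alignment together?*

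It can. Let $W$ be the averaged weights, $\Sigma$ the covariance, $Q_m$ its leading eigenvectors and $\gamma$ the learning rate. The matrix $A=We^{-\gamma\tau\Sigma}Q_m(W_0Q_m)^{-1}$ satisfies

$$W=AW_0e^{\gamma\tau\Sigma},\qquad WW^\top-I=A\,(W_0W_0^\top-I)\,A^\top .$$

Since $W$ is bounded, the definition gives $\|A\|=O(e^{-\gamma\lambda_m\tau})$, and both conclusions follow. We also prove the two preceding theorems, so that no step depends on a lemma of [8]. The theorem numbers match that paper.

- **Graph limit from one sign test.** We clear the denominator before taking expectations, as Singer [11] does at a fixed point, and control the resulting sum by bracketing [12, 14]. This avoids the empirical-process theory used for uniform convergence in [4, 5].
- **Averaging along each path.** A deterministic bound on the weights makes the classical compactness argument for averaging [6] directly applicable.
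- **Alignment from one fundamental matrix.** The identities above handle both limits at once. They also make the positivity assumption of [8, Section 3.2] unnecessary.

## 2 Problem Formulation: From Graph Walks to a Sign Test

### 2.1 Manifold and Sampling Regime

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. Write $\rho$ for its distance and $\mu$ for its normalized volume. The vertices $z_1,\dots,z_N$ are independent samples from $\mu$. The radius $\varepsilon=\varepsilon_N$ satisfies

$$\varepsilon\to0,\qquad N\varepsilon^{d+2}/\log N\to\infty. \tag{1}$$

The neighborhood of any $x\in\mathcal M$ is $\mathcal N_N(x)=\{z_i:0<\rho(x,z_i)\le\varepsilon\}$.

### 2.2 The Gibbs Walk and Its Langevin Limit

Fix $U\in C^3(\mathcal M)$ and $\beta,D>0$. Put $h=e^{-\beta U/2}$ and $\theta=\varepsilon^2/(2D(d+2))$. The walk leaves $x$ at rate $1/\theta$ and chooses a neighbor $y$ with probability proportional to $h(y)/h(x)$. Its generator and the Langevin generator are

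$$\mathcal L_Nf(x)=\frac{\sum_{y\in\mathcal N_N(x)}h(y)\,[f(y)-f(x)]}{\theta\sum_{y\in\mathcal N_N(x)}h(y)},\qquad \mathcal Lf=D\Delta_{\mathcal M}f-D\beta\langle\nabla U,\nabla f\rangle. \tag{2}$$

**Theorem 1 (Uniform Generator Convergence).** *Let $f\in C^3(\mathcal M)$. There are $c,C,\varepsilon_0>0$, depending only on $\mathcal M,U,\beta,D,f$, with the following property. If $\varepsilon\le\varepsilon_0$ and $C\varepsilon\le\delta\le1$, then outside an event of probability at most*

$$C\varepsilon^{-3d}\exp(-cN\varepsilon^{d+2}\delta^2), \tag{3}$$

*every $\mathcal N_N(x)$ is nonempty and $\sup_{x\in\mathcal M}|\mathcal L_Nf(x)-\mathcal Lf(x)|\le\delta$. Under (1), this supremum tends to zero in probability and almost surely.*

**Proof Outline (Full proof in Appendix A).** The inequality $\mathcal L_Nf(x)<\mathcal Lf(x)+\delta$ says that a sum of independent terms is negative. Taylor's formula shows that the terms have negative mean. One upper envelope, still with negative mean, serves all $x$ in a ball of radius $\varepsilon^3$. An exponential moment and a union bound finish the proof.

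**Implication for the Graph Limit.** The partition function never has to be estimated. The envelope also accounts for the jump of the kernel at distance $\varepsilon$, which a Lipschitz bound cannot control.

## 3 Representation Dynamics: Pathwise Stability and Alignment

Let $X_t$ be the diffusion generated by $\mathcal L$, with any initial law and with invariant probability $d\pi\propto e^{-\beta U}d\mu$. Let $\Phi:\mathcal M\to\mathbb R^n$ be the observation map. It is a smooth embedding in [8], but continuity suffices here. For $W\in\mathbb R^{m\times n}$, define

$$S(x)=\Phi(x)\Phi(x)^\top,\qquad \Sigma=\int S\,d\pi,\qquad F(W,S)=\gamma\,WS\,(I_n-W^\top W),$$

where $\gamma>0$. The learning rule is $dW_t/dt=\eta F(W_t,S(X_t))$, with $\eta>0$ the ratio of timescales. On the slow time $\tau=\eta t$, the rule and its average are

$$\dot W^\eta=F\big(W^\eta,S(X_{\tau/\eta})\big),\qquad \dot{\bar W}=F(\bar W,\Sigma),\qquad W^\eta(0)=\bar W(0)=W_0. \tag{4}$$

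We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and set

$$V_{\rm orth}(W)=\tfrac14\|WW^\top-I_m\|_F^2,\qquad E_0=W_0W_0^\top-I_m,\qquad \kappa=(1+\|E_0\|_F)^{1/2}.$$

### 3.1 Averaged Limit and Dissipation

As in [8], the diffusion is assumed to mix exponentially. We use this only in the form

$$\sup_{x\in\mathcal M}\|\mathbb E_xS(X_t)-\Sigma\|_F\le Ce^{-ct}. \tag{5}$$

The $L^2(\pi)$ spectral-gap version of the assumption implies (5). Indeed, an elliptic diffusion on a compact manifold has a bounded time-one density $p_1$ relative to $\pi$. Its semigroup therefore satisfies $\|P_tg\|_\infty\le\|p_1\|_\infty\|P_{t-1}g\|_{L^2(\pi)}$ for $t\ge1$.

**Theorem 2 (Pathwise Averaging and Dissipation).** *For every $W_0$, both equations in (4) have unique solutions for all $\tau\ge0$, with norm at most $\kappa$. For every $T<\infty$,*

$$\sup_{0\le\tau\le T}\|W^\eta(\tau)-\bar W(\tau)\|\longrightarrow0\qquad(\eta\to0)$$

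*almost surely, and hence in probability. Moreover,*

$$\frac{d}{d\tau}V_{\rm orth}(\bar W)=-\gamma\operatorname{Tr}\big[(\bar W\bar W^\top-I_m)^2\,\bar W\Sigma\bar W^\top\big]\le0. \tag{6}$$

### 3.2 Principal Subspace Alignment via a Fundamental Matrix

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $\Sigma$. Split an orthonormal eigenbasis as $[Q_m\ \ Q_\perp]$, with $Q_m$ holding the first $m$ vectors. Let $\Lambda_m,\Lambda_\perp$ be the corresponding diagonal matrices of eigenvalues. If $m=n$, the second block is empty and we put $\lambda_{n+1}=0$.

**Theorem 3 (Principal Eigenspace Alignment).** *Suppose that $\lambda_m>\lambda_{m+1}$ and $\operatorname{rank}(W_0Q_m)=m$. Put $K=\kappa\|(W_0Q_m)^{-1}\|$. Then for all $\tau\ge0$,*

$$\|\bar W\bar W^\top-I_m\|\le K^2\|E_0\|\,e^{-2\gamma\lambda_m\tau},\qquad \|\bar WQ_\perp\|\le K\|W_0Q_\perp\|\,e^{-\gamma(\lambda_m-\lambda_{m+1})\tau}. \tag{7}$$

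*Thus the flow approaches the invariant set $\{WW^\top=I_m\}$, and its row space converges to $\operatorname{Col}(Q_m)$. Furthermore, there is a fixed $R\in O(m)$ such that*

$$\|\bar W(\tau)-RQ_m^\top\|=O\big(e^{-\gamma(\lambda_m-\lambda_{m+1})\tau}\big).$$

**Proof Outline (Full proofs in Appendix B).** Both theorems start from the equation $\dot E=-BE-EB$, where $E=WW^\top-I_m$ and $B=\gamma WSW^\top$.

*1. Averaging (Appendices B.1 and B.2).* This equation bounds $W$ for every positive semidefinite input $S$. The paths $W^\eta$ therefore have uniform subsequential limits. Since $F$ is linear in $S$, each limit solves the averaged equation.

*2. Alignment (Appendix B.3).* When $S=\Sigma$, the matrix $Y=We^{-\gamma\tau\Sigma}$ solves $\dot Y=-BY$. The fundamental matrix of this equation propagates both $Y$ and $E$, and its decay can be read from the block $YQ_m$.

**Implication for the Learned Representation.** The limit is an equilibrium, so it lies in the maximal invariant subset of $\{\dot V_{\rm orth}=0\}$ considered in [8]. The latent covariance $\bar W\Sigma\bar W^\top$ tends to $R\Lambda_mR^\top$, so the features are decorrelated up to a fixed rotation.

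## 4 Discussion and Limitations

The convergence statements are known, and so are most of our ingredients. The dissipation identity appears in [8, 13, 15]. Ohki [9] uses the linear equation for $Y$ to identify the moving subspace, and deduces convergence of the basis from integrability of its speed, as we do in Step 3 of Appendix B.3. Appendix B.2 is the classical averaging argument; see [6] and, for random inputs, [3, Chapter 7]. The step we have not seen elsewhere is to bound the fundamental matrix through the leading block of $W$ and then apply that bound to the orthogonality defect.

Table 1 lists what this removes. Our descriptions of [2, 15] rest on their abstracts and on later accounts, chiefly [13].

**Table 1: Ingredients of the Proofs.**

| Result | Li et al. [8] | Other proofs | Here |
|---|---|---|---|
| Theorem 1 | Curvature expansion of the partition function; separate moment estimates; a quoted uniform fluctuation bound | Bernstein's inequality for pointwise consistency [1]; Vapnik–Chervonenkis theory for uniformity over $\mathcal M$ [5] | One Taylor expansion and one exponential moment |
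| Theorem 2 | Poisson equation; Itô's formula; a martingale inequality; stopping times | General averaging theorems [3, 6] | A variance bound and Arzelà–Ascoli |
| Theorem 3 | LaSalle's principle with a positivity assumption; a determinant formula; an equation for a ratio of blocks | Riccati solution, rank lemma, singular-value lemma, Lyapunov estimate and a separate alignment theorem [13] | Boundedness and uniqueness for linear ODEs |

Some of these works cover more than we do, such as nonsymmetric matrices in [13] and general kernels and densities in [5]. Like Theorems 1–3 of [8], our results concern a fixed potential $U$ and take the graph limit, the averaging limit and the long-time limit in succession. We make no claim about a potential that depends on $W$ or about the discrete algorithms of [8].

## A Uniform Limit of the Graph Generator

We use the standard properties of normal coordinates [7, Chapter 5]. For some $r_0>0$ and every $x$, the map $\exp_x$ is a diffeomorphism from $\{|v|\le r_0\}$ onto the geodesic ball of that radius, with $\rho(x,\exp_xv)=|v|$. In these coordinates the volume element is $(1+O(|v|^2))\,dv$, uniformly in $x$ by compactness.

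**Proof of Theorem 1:** Let $2\varepsilon\le\min(r_0,1)$ and $0<\delta\le1$. All constants are independent of $x,N,\varepsilon,\delta$.

**Step 1: Reduction to a sign.** Define

$$q_x(y)=h(y)\big[f(y)-f(x)-\theta(\mathcal Lf(x)+\delta)\big],\qquad G_x(y)=q_x(y)\,\mathbf 1\{0<\rho(x,y)\le\varepsilon\}.$$

If $\sum_iG_x(z_i)<0$, then $\mathcal N_N(x)$ is nonempty and, by (2), $\mathcal L_Nf(x)<\mathcal Lf(x)+\delta$. It suffices to show that these sums are negative for all $x$ outside an event with probability of the form (3). The same statement for $-f$ then gives the lower bound.

Since $f$ and $\mathcal Lf$ are $C^1$ and $\theta=O(\varepsilon^2)$, there is a constant $b$ with

$$|G_x|\le b\varepsilon,\qquad |q_x-q_a|\le b\,\rho(x,a)\qquad(x,a\in\mathcal M). \tag{A.1}$$

**Step 2: The mean.** Write $y=\exp_xv$ with $|v|\le\varepsilon$. Then $h(y)=h(x)\big(1-\frac\beta2\langle\nabla U,v\rangle+O(\varepsilon^2)\big)$. Expanding $f$ to second order shows that $q_x(y)\,d\mu(y)$ equals $h(x)/\operatorname{Vol}(\mathcal M)$ times

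$$\Big[\langle\nabla f,v\rangle+\tfrac12\nabla^2f(v,v)-\tfrac\beta2\langle\nabla U,v\rangle\langle\nabla f,v\rangle-\theta(\mathcal Lf+\delta)+O(\varepsilon^3)\Big]dv,$$

with all derivatives taken at $x$. Over the ball $|v|\le\varepsilon$, the average of $v$ is zero and the average of $vv^\top$ is $\varepsilon^2I/(d+2)=2D\theta I$. The first three terms therefore average to $\theta\mathcal Lf(x)$, and the whole bracket averages to $-\theta\delta+O(\varepsilon^3)$. Hence, for some $c_1>0$,

$$\int G_x\,d\mu\le-2c_1\delta\varepsilon^{d+2}+O(\varepsilon^{d+3}). \tag{A.2}$$

**Step 3: Finitely many envelopes.** Choose a maximal $\varepsilon^3$-separated set in $\mathcal M$. Comparing volumes shows that it has $O(\varepsilon^{-3d})$ points, and every $x$ is within $\varepsilon^3$ of one of its points $a$. By the triangle inequality, the indicators in $G_x$ and $G_a$ agree outside

$$J_a=\{y:\rho(a,y)\le\varepsilon^3\ \text{ or }\ |\rho(a,y)-\varepsilon|\le\varepsilon^3\}.$$

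This set has measure $O(\varepsilon^{3d}+\varepsilon^{d+2})=O(\varepsilon^{d+2})$. By (A.1), every $x$ within $\varepsilon^3$ of $a$ satisfies

$$G_x\le\widehat G_a:=G_a+b\varepsilon^3\,\mathbf 1\{\rho(a,\cdot)\le\varepsilon\}+2b\varepsilon\,\mathbf 1_{J_a}.$$

The two added terms have integral $O(\varepsilon^{d+3})$. Also $|\widehat G_a|\le4b\varepsilon$, and $\widehat G_a$ vanishes outside a ball of radius $2\varepsilon$. If $\delta\ge C\varepsilon$ with $C$ large enough, these facts and (A.2) give

$$\int\widehat G_a\,d\mu\le-c_1\delta\varepsilon^{d+2},\qquad \int\widehat G_a^2\,d\mu\le C_1\varepsilon^{d+2}.$$

**Step 4: One exponential moment.** Put $s=c_1\delta/(2C_1)$. For $\varepsilon_0$ small enough, $|s\widehat G_a|\le1$. Markov's inequality, independence and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give

$$\mathbb P\Big(\sum_i\widehat G_a(z_i)\ge0\Big)\le\big(1-sc_1\delta\varepsilon^{d+2}+s^2C_1\varepsilon^{d+2}\big)^N\le\exp\Big(-\frac{c_1^2}{4C_1}N\varepsilon^{d+2}\delta^2\Big).$$

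Summing over the points $a$ proves (3).

Under (1), we have $\varepsilon^{-3d}\le N^3$ for large $N$, and (3) is summable in $N$ for each fixed $\delta$. This gives convergence in probability and, by Borel–Cantelli, almost surely. ■

## B Pathwise Stability and Principal Subspace Alignment

### B.1 The Orthogonality Defect

**Lemma 1 (Dissipation for Arbitrary Input).** *Let $S(\tau)$, $\tau\ge0$, be a continuous path of symmetric positive semidefinite matrices. The equation $\dot W=F(W,S(\tau))$ with $W(0)=W_0$ has a unique solution on $[0,\infty)$, and $\|W\|\le\kappa$. With $B=\gamma WSW^\top$ and $E=WW^\top-I_m$,*

$$\dot W=\gamma WS-BW,\qquad \dot E=-BE-EB,\qquad \frac{d}{d\tau}V_{\rm orth}(W)=-\operatorname{Tr}(E^2B)\le0. \tag{B.1}$$

**Proof:** The vector field is polynomial in $W$, so there is a unique maximal solution. The first identity is the definition of $F$. It gives $\dot WW^\top=B-B(E+I_m)=-BE$, and adding the transpose gives the second. Since $B\succeq0$,

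$$\frac{d}{d\tau}\tfrac14\operatorname{Tr}E^2=\tfrac12\operatorname{Tr}(E\dot E)=-\operatorname{Tr}(EBE)\le0.$$

Thus $\|W\|^2\le1+\|E\|_F\le\kappa^2$, and the solution cannot blow up. ■

In particular, the set $\{WW^\top=I_m\}$ is invariant.

### B.2 Averaging by Compactness

**Proof of Theorem 2:** Lemma 1 applies to both equations in (4). It gives existence, uniqueness, the bound $\kappa$ and (6). Only the convergence remains.

**Step 1: Time averages of the input.** Let $Z(t)=\int_0^t(S(X_s)-\Sigma)\,ds$. The Markov property and (5) give

$$\big|\mathbb E\langle S(X_s)-\Sigma,\ S(X_u)-\Sigma\rangle_F\big|\le C'e^{-c|u-s|},$$

so $\mathbb E\|Z(t)\|_F^2=O(t)$. Hence $\sum_k\mathbb E\|Z(k^2)/k^2\|_F^2<\infty$, and $Z(k^2)/k^2\to0$ almost surely. Since $Z$ is Lipschitz and $(k+1)^2-k^2=o(k^2)$, it follows that $Z(t)/t\to0$ almost surely.

Fix such a path and write $S^\eta(\tau)=S(X_{\tau/\eta})$. Then $\int_0^\tau(S^\eta-\Sigma)\,du=\eta Z(\tau/\eta)\to0$ for every $\tau$. Therefore

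$$\int_0^\tau\varphi(u)\,(S^\eta(u)-\Sigma)\,du\longrightarrow0 \tag{B.2}$$

for every scalar step function $\varphi$. As $S^\eta$ is uniformly bounded, (B.2) extends to continuous $\varphi$ by uniform approximation.

**Step 2: Identification of the limit.** The paths $W^\eta$ are bounded by $\kappa$, so (4) gives them a common Lipschitz constant. By Arzelà–Ascoli, every sequence $\eta\to0$ has a subsequence along which $W^\eta$ converges uniformly on $[0,T]$ to some $\widetilde W$. Along it,

$$W^\eta(\tau)-W_0=\int_0^\tau F(\widetilde W,S^\eta)\,du+o(1)=\int_0^\tau F(\widetilde W,\Sigma)\,du+o(1).$$

The first equality uses uniform convergence. The second uses (B.2) and the linearity of $F$ in $S$. Thus $\widetilde W$ solves the averaged equation, and $\widetilde W=\bar W$ by uniqueness. All subsequential limits agree, so $W^\eta\to\bar W$ uniformly on $[0,T]$. ■

### B.3 The Fundamental Matrix and Eigenspace Alignment

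**Proof of Theorem 3:** Write $W=\bar W$, and let $B,E$ be as in Lemma 1 with $S=\Sigma$.

**Step 1: One matrix propagates both quantities.** By (B.1), $Y=We^{-\gamma\tau\Sigma}$ solves $\dot Y=-BY$. Hence

$$A:=YQ_m(W_0Q_m)^{-1}=WQ_m\,e^{-\gamma\tau\Lambda_m}(W_0Q_m)^{-1} \tag{B.3}$$

satisfies $\dot A=-BA$ and $A(0)=I_m$. Regard $B(\tau)$ as a given continuous coefficient. Then $AW_0$ solves the same linear initial value problem as $Y$, and $AE_0A^\top$ solves the same one as $E$. By uniqueness,

$$W=AW_0e^{\gamma\tau\Sigma},\qquad E=AE_0A^\top. \tag{B.4}$$

**Step 2: Boundedness forces decay.** Since $\|W\|\le\kappa$, formula (B.3) gives $\|A\|\le Ke^{-\gamma\lambda_m\tau}$. Substituting this into $E=AE_0A^\top$ and $WQ_\perp=AW_0Q_\perp e^{\gamma\tau\Lambda_\perp}$ proves both bounds in (7).

Both bounds tend to zero, because $\lambda_m>\lambda_{m+1}\ge0$. The sine of the largest principal angle between $\operatorname{Row}(W)$ and $\operatorname{Col}(Q_m)$ is $\|(I_m+E)^{-1/2}WQ_\perp\|$, so it also tends to zero. This proves orthonormalization and alignment.

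**Step 3: The rotation converges.** Let $\mathcal Z=\{RQ_m^\top:R\in O(m)\}$. Take a polar decomposition $WQ_m=HR_\tau$, with $H\succeq0$ and $R_\tau\in O(m)$. Then

$$W-R_\tau Q_m^\top=(H-I_m)R_\tau Q_m^\top+WQ_\perp Q_\perp^\top,\qquad H^2-I_m=E-(WQ_\perp)(WQ_\perp)^\top .$$

Since $\|H-I_m\|\le\|H^2-I_m\|$, the bounds (7) give $\operatorname{dist}(W,\mathcal Z)=O(e^{-\gamma(\lambda_m-\lambda_{m+1})\tau})$.

The field $F(\cdot,\Sigma)$ vanishes on $\mathcal Z$ and is Lipschitz on the ball $\{\|W\|\le\kappa\}$, which contains $\mathcal Z$. So $\|\dot W\|$ decays at the same exponential rate. Integrating from $\tau$ to $\infty$ shows that $W$ converges at this rate, and its limit lies in the closed set $\mathcal Z$. ■

**Remark on positivity and sharpness.** A fundamental matrix is invertible, so (B.3) shows that $WQ_m$ stays invertible. Hence $W\Sigma W^\top\succeq(WQ_m)\Lambda_m(WQ_m)^\top\succ0$, which is the positivity assumed in [8]. For $m=1$, the scalar $|A|$ has exact order $e^{-\gamma\lambda_1\tau}$, so (B.4) shows that neither exponent in (7) can be improved in general.
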